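# Varying-Coefficient Functional Linear Regression when the Covariate is not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the varying-coefficient functional linear model of Cardot and Sarda when the real variable $Z$ that drives the coefficient is never recorded. The curves are assumed Gaussian given $Z$, with mutually comparable covariance operators whose eigenvalues are $O(j^{-\nu})$ and whose eigenfunctions are unknown. These operators vary smoothly and injectively with $Z$, with a strength measured by an exponent $\gamma\in(0,1]$. For bounded coefficients that are Lipschitz in $Z$, we prove that the minimax rate of prediction is $n^{-2\nu/(3\nu+2)}+n^{-\gamma/(2-\gamma)}$. The first term is the minimax rate when $Z$ is observed, so that nothing is lost in rate exactly when $\gamma\ge 4\nu/(5\nu+2)$. Recording $Z$ in the learning sample only does not improve the rate. If $Z$ is measured with a centered sub-Gaussian error of unknown law, the functional coefficient can be estimated pointwise at the same polynomial rate, without deconvolution.

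**Short title:** Functional Regression with a Latent Covariate

**Keywords:** Conditional Covariance Operator, Latent Variable, Singular Gaussian Measures, Minimax Rate, Errors in Variables.

## 1 Introduction

Cardot and Sarda (2008) extended functional linear regression by letting the coefficient depend on an additional real variable, and proved the consistency of two local estimators. Wu, Fan and Müller (2010) studied a related model. Both papers require exact values of the additional variable. In the ozone study of Cardot and Sarda, however, this variable is selected among several candidates, and the authors note that it may be affected by measurement error. The variable that really governs the coefficient may not have been recorded at all.

A particular feature of their model is that the covariance operator of the curve also depends on the additional variable. Each curve thus carries information about the coefficient that should be applied to it. We ask whether the additional variable needs to be observed.

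Let $H=L^2(T)$, where $T$ is a compact interval. The model is

$$Y=m(X,Z)+\varepsilon,\qquad m(x,z)=a(z)+\langle\alpha_z,x\rangle, \tag{1}$$

with $X\in H$ and $Z\in[0,1]$. We assume that, given $Z=z$, the curve $X$ is Gaussian with mean $\eta_z$ and covariance operator $\Gamma_z$. Every $\Gamma_z$ is comparable to $\Gamma=\mathbb E(X\otimes X)$, whose eigenvalues are $O(j^{-\nu})$ for some $\nu>1$. We write $\|\beta\|_z^2=\langle\Gamma_z\beta,\beta\rangle$.

If $X$ is independent of $Z$, consistent prediction of $m(X,Z)$ without $Z$ is in general impossible. To measure the variation of $\Gamma_z$, define for $p\ge1$

$$|M|_p=\big\|(\Gamma+p^{-\nu})^{-1/2}M(\Gamma+p^{-\nu})^{-1/2}\big\|_{HS}, \tag{2}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. This is roughly the size of $M$ on the first $p$ standardized principal components. Fix $0<\gamma\le1$ and $\kappa\ge1$.

**Condition 1.** The map $z\mapsto\Gamma_z$ is twice continuously differentiable in Hilbert–Schmidt norm and, for all $p\ge1$ and $z,z'\in[0,1]$,

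$$|\Gamma_z-\Gamma_{z'}|_p\ge\kappa^{-1}p^{\gamma/2}|z-z'|,\qquad |\partial_z\Gamma_z|_p+|\partial_z^2\Gamma_z|_p\le\kappa p^{\gamma/2}.$$

The value $\gamma=1$ is the largest that comparability allows. It occurs for instance when $Z$ changes the volatility of a Brownian curve.

By the Feldman–Hájek theorem, Condition 1 makes the conditional laws of $X$ mutually singular. Singularity is known to explain the near-perfect classification of curves (Delaigle and Hall, 2012; Berrendero *et al.*, 2018), and it also permits clustering (Cuesta-Albertos and Dutta, 2016; Delaigle *et al.*, 2019). Here there is a continuum of laws, none of them is known, and the curves carry no labels. For bounded Lipschitz coefficients, we show that the minimax rate of prediction is

$$r_n=n^{-2\nu/(3\nu+2)}+n^{-\gamma/(2-\gamma)}. \tag{3}$$

Earlier work on latent structure in functional regression concerns finite mixtures (Yao *et al.*, 2011; Hoshikawa, 2013). The minimax theory of Wang *et al.* (2021) treats two labelled Gaussian classes with equivalent laws and common eigenfunctions. Auerbach (2022) controls for a continuous latent covariate by means of an additional observed network. Fully nonparametric regression on a Gaussian curve does not in general admit polynomial rates (Mas, 2012). We know of no earlier rate for model (1) with an unobserved continuous $Z$.

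Section 2 defines the estimators and states the results. Section 3 comments on computation and section 4 gives two examples. Open questions are listed in section 5, and the Appendix contains the precise assumptions and the proofs.

## 2 Estimation without the covariate

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, and take three disjoint subsamples $I_1,I_2,I_3$ of size $N=\lfloor n/3\rfloor$. The integer $d$ and the positive constants $c_1,c_2$ below depend only on $(\gamma,\nu,\kappa)$. They are fixed in the proofs.

### 2.1 Principal components of the squared curves

Let $\widehat\Gamma=N^{-1}\sum_{i\in I_1}X_i\otimes X_i$, and put

$$p=(c_1n)^{1/(2-\gamma)},\qquad R=(\widehat\Gamma+p^{-\nu})^{-1/2},\qquad \Phi(x)=p^{-\gamma/2}\,Rx\otimes Rx. \tag{4}$$

The $\Phi(X_i)$, $i\in I_2$, lie in the Hilbert space of symmetric Hilbert–Schmidt operators. Let $\widehat v_1,\dots,\widehat v_d$ be the leading orthonormal eigenvectors of their centered empirical covariance. Our substitute for $Z$ is

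$$S(x)=\big(\langle\Phi(x),\widehat v_k\rangle_{HS}\big)_{k\le d}\in\mathbb R^d.$$

The idea of separating covariance structures by a spectral method with a quadratic kernel comes from high-dimensional clustering (Couillet and Benaych-Georges, 2016; Kammoun and Couillet, 2023).

### 2.2 Penalized least squares on cubes

Let $h=r_n^{1/2}$ and $\ell=h^2$, and partition $\mathbb R^d$ into cubes of side $h$. For a cube $V$, let $I_V=\{i\in I_3:S(X_i)\in V\}$ and $N_V=|I_V|$. We say that $V$ is *kept* if $N_V\ge c_2Nh$. With $U_i=(1,X_i)\in\mathbb R\oplus H$, define on each kept cube

$$\widehat\beta_V=\arg\min_{\beta\in\mathbb R\oplus H}\ \frac1{N_V}\sum_{i\in I_V}\big(Y_i-\langle\beta,U_i\rangle\big)^2+\ell\|\beta\|^2, \tag{5}$$

and replace it by zero if its norm exceeds $n$. This is a ridge version of the local criterion of Cardot and Sarda. The predictor is

$$\widehat m(x)=\langle\widehat\beta_{V(x)},(1,x)\rangle,$$

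where $V(x)$ is the kept cube nearest to $S(x)$.

Suppose next that noisy measurements $W_i$ of the $Z_i$ are available, and let $\overline W_V$ be their mean over $I_V$. We estimate $(a(z),\alpha_z)$ by $(\widehat a(z),\widehat\alpha_z)=\widehat\beta_V$, where $V$ is the kept cube minimizing $|\overline W_V-z|$. Ties are broken by a fixed rule, and all estimators are zero if no cube is kept.

### 2.3 Rates of convergence

Let $\mathcal P=\mathcal P(\gamma,\nu,\kappa)$ be the set of laws satisfying (1), Condition 1 and assumptions (H.1)–(H.4) of the Appendix. Besides the Gaussian design described above, these require:

- a density for $Z$ bounded above and below;
- conditional means dominated by $\Gamma$;
- bounded coefficients that are Lipschitz in the prediction norm;
- a noise that is centered, with bounded variance, given $(X,Z)$.

Throughout, $c$ and $C$ denote positive constants depending only on $(\gamma,\nu,\kappa)$, and $n$ exceeds such a constant.

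The first result says that $Z$ is recovered from the curves alone, up to a change of coordinates.

**Theorem 2.1** *For every law in $\mathcal P$, with probability at least $1-Cn^{-3}$ over the first two subsamples, there is a map $g:[0,1]\to\mathbb R^d$ such that*

$$c|z-z'|\le|g(z)-g(z')|\le C|z-z'| \tag{6}$$

*and, for a new observation, all $z$ and all $t>0$,*

$$\mathbb P\Big(|S(X)-g(z)|>t\,n^{-\gamma/(4-2\gamma)}\ \Big|\ Z=z\Big)\le Ce^{-ct}. \tag{7}$$

Consider now the minimax risk $\inf_{\widetilde m}\sup_{\mathcal P}\mathbb E(\widetilde m-m(X,Z))^2$ for a new observation $(X,Z)$. We distinguish three situations, according to what the prediction $\widetilde m$ may use.

| Risk | Learning sample | New observation |
|---|---|---|
| $\mathcal R_n^{\rm obs}$ | $(X_i,Z_i,Y_i)$ | $(X,Z)$ |
| $\mathcal R_n^{\rm learn}$ | $(X_i,Z_i,Y_i)$ | $X$ |
| $\mathcal R_n^{\rm lat}$ | $(X_i,Y_i)$ | $X$ |

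**Theorem 2.2** *Let $\nu>1$ and $0<\gamma\le1$. The predictor of section 2.2, tuned with $(\gamma,\nu,\kappa)$, satisfies*

$$\sup_{\mathcal P}\mathbb E\big(\widehat m(X)-m(X,Z)\big)^2\le Cr_n. \tag{8}$$

*If $\kappa$ is at least a constant $\kappa_0(\gamma,\nu)$, then*

$$\mathcal R_n^{\rm obs}\asymp n^{-2\nu/(3\nu+2)},\qquad \mathcal R_n^{\rm learn}\asymp\mathcal R_n^{\rm lat}\asymp r_n. \tag{9}$$

*In that case $\mathcal R_n^{\rm lat}\asymp\mathcal R_n^{\rm obs}$ if and only if $\gamma\ge4\nu/(5\nu+2)$.*

The threshold is always below $4/5$, and equals $2/3$ for the Brownian decay $\nu=2$. Below it, the loss comes from not knowing the operators $\Gamma_z$. Indeed, (8) applied to $m(x,z)=z$ shows that $Z$ is almost surely a function of $X$ for every $\gamma>0$.

The second exponent in (3) has a simple interpretation. On $p$ components the covariance moves at speed $p^{\gamma/2}$, and its direction of motion is estimated with error $p/\sqrt n$. Only $p\asymp n^{1/(2-\gamma)}$ components can be exploited, and they locate $Z$ with squared error $p^{-\gamma}$.

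**Theorem 2.3** *Let the law of $(X,Z,Y)$ belong to $\mathcal P$, and suppose that we observe independent copies of $(X,W,Y)$, where*

$$\mathbb E\big(e^{t(W-Z)}\mid X,Z\big)\le e^{\kappa t^2},\qquad t\in\mathbb R. \tag{10}$$

*Then the estimators of section 2.2 satisfy*

$$\sup_{z\in[0,1]}\mathbb E\Big[(\widehat a(z)-a(z))^2+\|\widehat\alpha_z-\alpha_z\|_z^2\Big]\le Cr_n. \tag{11}$$

*If $\gamma\ge4\nu/(5\nu+2)$ and $\kappa\ge\kappa_0$, no estimator has a better rate uniformly over $\mathcal P$, even when $W=Z$.*

For comparison, when $X$ is independent of $Z$ and $\alpha=0$, estimating $a$ is the errors-in-variables problem of Fan and Truong (1993), whose optimal rates are logarithmic for normal errors. Under Condition 1 the curves determine which observations belong together, and the $W_i$ serve only to label the groups.

## 3 Some comments on computation

Since

$$\langle\Phi(x),\Phi(x')\rangle_{HS}=p^{-\gamma}\langle x,(\widehat\Gamma+p^{-\nu})^{-1}x'\rangle^2,$$

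the map $S$ is obtained by a kernel principal components analysis of an $N\times N$ matrix. The whole procedure uses the curves only through their inner products, and needs $O(n^3)$ operations once these are known. No basis has to be chosen, and no spacing condition is imposed on the eigenvalues.

## 4 Two examples

**Varying volatility.** Let $X(t)=\int_0^t\sigma(Z,s)\,dB(s)$ on $[0,1]$, where $B$ is a Brownian motion independent of $Z$. Suppose that $\sigma^2$ is positive and of class $C^2$ on $[0,1]^2$, with $\partial_z\sigma^2>0$. Then $\Gamma$ is comparable to the Brownian covariance, so that $\nu=2$ and $|\Gamma|_p^2\asymp p$. With constants depending on $\sigma$, we have $\Gamma_z-\Gamma_{z'}\ge c(z-z')\Gamma$ for $z>z'$, and the two derivatives of $\Gamma_z$ lie between $-C\Gamma$ and $C\Gamma$.

Now $-M'\le M\le M'$ implies $|M|_p\le|M'|_p$, because the product of two nonnegative operators has nonnegative trace. Condition 1 therefore holds with $\gamma=1$, and $r_n\asymp n^{-1/2}$. The same holds after an unknown unitary transformation of the curves, when their quadratic variation is no longer available.

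**A family with arbitrary $\gamma$.** Let $(e_j)_{j\ge1}$ be an orthonormal basis, and let $H_k$ be spanned by the $e_j$ with $2^k\le j<2^{k+1}$, $k\ge0$. Let $\Lambda$ equal $2^{-k\nu}I$ on $H_k$. For $k\ge1$, take any orthogonal matrix $O_k$ of order $2^{k-1}$ and set

$$A_k=\begin{pmatrix}0&O_k\\O_k^\top&0\end{pmatrix},\qquad\theta_k=\tfrac12\,2^{-k(1-\gamma)/2}.$$

Let $Z$ be uniform, $\eta_z=0$, $\Gamma_ze_1=e_1$, and

$$\Gamma_z=2^{-k\nu}\big(I+e^{-2(1+z)}\theta_kA_k\big)\quad\text{on }H_k,\ k\ge1. \tag{12}$$

Then $\Gamma_z$ and $\Gamma$ lie between $\Lambda/2$ and $3\Lambda/2$. Moreover $\Gamma_z=\Lambda+e^{-2(1+z)}M$, with

$$|M|_p^2\asymp\sum_{k\ge1}2^{k\gamma}\big(1+(2^k/p)^\nu\big)^{-2}\asymp p^\gamma.$$

Thus Condition 1, (H.1) and (H.2) hold for $\kappa\ge\kappa_0(\gamma,\nu)$, whatever the $O_k$. This family provides the lower bounds.

## 5 Concluding remarks

In Cardot and Sarda (2008), the dependence of $\Gamma_z$ on $z$ is a difficulty that local smoothing has to overcome. In the class considered here, it can replace the observation of $Z$.

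Several questions remain open. Our tuning uses $(\gamma,\nu,\kappa)$, and we have not studied a data-driven choice. We have assumed fully observed curves, whereas discretization and noise will limit the number of usable components. It would also be of interest to find the threshold for smoother coefficients, for a vector $Z$, and for non-Gaussian curves.

## Appendix: proofs

### Assumptions and preliminary results

The following hold for all $z,z'\in[0,1]$.

**(H.1)** $Z$ has a density on $[0,1]$ with values in $[\kappa^{-1},\kappa]$.

**(H.2)** Given $Z=z$, $X$ is Gaussian, with $\kappa^{-1}\Gamma\le\Gamma_z\le\kappa\Gamma$ and $\eta_z\otimes\eta_z\le\kappa\Gamma$. The $j$th eigenvalue of $\Gamma$ is at most $\kappa j^{-\nu}$.

**(H.3)** $|a(z)|+\|\alpha_z\|\le\kappa$ and $|a(z)-a(z')|+\|\Gamma^{1/2}(\alpha_z-\alpha_{z'})\|\le\kappa|z-z'|$.

**(H.4)** $\mathbb E(\varepsilon\mid X,Z)=0$ and $\mathbb E(\varepsilon^2\mid X,Z)\le\kappa$.

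For operators, $\|\cdot\|$ is the operator norm. By (H.2), for $0<\rho\le1$,

$$\operatorname{tr}\Gamma(\Gamma+\rho)^{-1}\le\sum_j\min(1,\kappa j^{-\nu}/\rho)\le C\rho^{-1/\nu}. \tag{13}$$

We use three known facts.

**(F1)** Let $U$ be a random element of a separable Hilbert space, with $\Sigma=\mathbb E(U\otimes U)$. Suppose that $\|\langle U,v\rangle\|_{L^k}\le K\sqrt k\,\langle\Sigma v,v\rangle^{1/2}$ for all $v$ and $k\ge2$. Let $\widehat\Sigma$ be the empirical version of $\Sigma$ from $N$ independent copies. There is $c_K>0$ such that, if $\operatorname{tr}\Sigma(\Sigma+\rho)^{-1}\le c_KN$, then

$$\tfrac12(\Sigma+\rho)\le\widehat\Sigma+\rho\le\tfrac32(\Sigma+\rho)$$

with probability at least $1-3e^{-c_KN}$. This is Theorem 9 of Koltchinskii and Lounici (2017), applied to $(\Sigma+\rho)^{-1/2}U$ multiplied by an independent random sign.

**(F2)** Let $M_i$ be independent nonnegative definite matrices of order $k$, with $\|M_i\|\le b$. For $t\ge2e\|\sum\mathbb EM_i\|$, we have $\mathbb P(\|\sum M_i\|\ge t)\le k2^{-t/b}$ (Tropp, 2012, Theorem 1.1).

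**(F3)** A polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Q|>t\|Q\|_{L^2})\le Ce^{-ct}$, by hypercontractivity. If $\xi\sim N(0,B)$, Gaussian concentration gives $\|\xi\|\le\sqrt{\operatorname{tr}B}+\sqrt{2t\|B\|}$ with probability at least $1-e^{-t}$.

### Recovery of the covariate: proof of Theorem 2.1

Until $c_1$ and $d$ are chosen, the constants $c,C$ do not depend on them. Since $p\le c_1n$, (13) and (F1) show that, for small $c_1$,

$$\tfrac23I\le R(\Gamma+p^{-\nu})R\le2I$$

outside an event of probability $3e^{-cn}$. Fix a first subsample for which this holds. Then $\frac23|M|_p\le\|RMR\|_{HS}\le2|M|_p$ for all $M$. Write

$$\Phi(X)=b(Z)+p^{-\gamma/2}E,\qquad b(z)=p^{-\gamma/2}R\Gamma_zR,\qquad E=RX\otimes RX-R\Gamma_ZR.$$

With $c_*=2/(3\kappa)$ and $C_*=2\kappa$, Condition 1 gives

$$\|b(z)-b(z')\|_{HS}\ge c_*|z-z'|,\qquad\|b'(z)\|_{HS}+\|b''(z)\|_{HS}\le C_*. \tag{14}$$

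Given $Z=z$, we have $RX\sim N(\mu,B)$ with $\|\mu\|^2\le2\kappa$, $\|B\|\le2\kappa$ and $\operatorname{tr}B\le Cp$. For symmetric $A$, the variable $\langle E,A\rangle_{HS}$ has conditional mean $\langle A\mu,\mu\rangle$ and conditional variance $4\|B^{1/2}A\mu\|^2+2\|B^{1/2}AB^{1/2}\|_{HS}^2$. Also $\|E\|_{HS}\le\|RX\|^2+\operatorname{tr}B$. By (F3), conditionally on $Z=z$ and hence also unconditionally,

$$\mathbb P\big(|\langle E,A\rangle_{HS}|>t\|A\|_{HS}\big)\le Ce^{-ct},\qquad\mathbb P(\|E\|_{HS}>Cp)\le e^{-p}. \tag{15}$$

The next lemma adapts a decoupling argument for Gram matrices (see Vershynin, 2012). We need its first term to be free of logarithms.

**Lemma 1** *The matrix $G=(\langle E_i,E_j\rangle_{HS})_{i,j\in I_2}$ satisfies $\|G\|\le C(p^2+n\log^5n)$ with probability at least $1-Cn^{-3}$.*

*Proof.* Put $L=\log n$. By (15), outside an event of probability $Cn^{-3}$, we have $G_{ii}\le Cp^2$ and $|G_{ij}|\le C'pL$ for all $i\ne j$.

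Let $I,J$ be disjoint subsets of $I_2$, and condition on $(E_j)_{j\in J}$. The vectors $y_i=(G_{ij})_{j\in J}$, $i\in I$, are independent, and (15) gives

$$\mathbb E\langle y_i,v\rangle^2\le C\Big\|\sum_{j\in J}v_jE_j\Big\|_{HS}^2\le C\|G_{JJ}\|\,|v|^2.$$

Apply (F2) to the matrices $y_iy_i^\top\mathbf 1\{|y_i|^2\le n(C'pL)^2\}$, with $t=2eCn\|G_{JJ}\|+8Ln(C'pL)^2$. Outside a further event of probability $n^{-4}$,

$$\|G_{IJ}\|^2\le C\big(n\|G\|+np^2L^3\big).$$

Now halve $I_2$ recursively down to singletons. This produces fewer than $n$ pairs $(I,J)$, in at most $CL$ levels, and each pair of distinct indices is separated exactly once. The part of $G$ belonging to one level is block diagonal, and its norm is the largest $\|G_{IJ}\|$ at that level. Hence, with probability $1-Cn^{-3}$,

$$\|G\|\le Cp^2+CL\big(n\|G\|+np^2L^3\big)^{1/2}.$$

Solving gives $\|G\|\le C(p^2+nL^2+p\sqrt nL^{5/2})\le C(p^2+nL^5)$. ∎

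Let $\mathbf F$ and $\mathbf B$ be the linear maps on $\mathbb R^N$ with columns $N^{-1/2}(\Phi(X_i)-\overline\Phi)$ and $N^{-1/2}(b(Z_i)-\overline b)$, where bars denote means over $I_2$. By Lemma 1, for large $n$,

$$\|\mathbf F-\mathbf B\|^2\le\frac{\|G\|}{Np^\gamma}\le C(c_1+p^{-\gamma}\log^5n)\le Cc_1.$$

Approximating $b-\overline b$ by a function constant on $d$ equal intervals shows that the singular value $s_{d+1}(\mathbf B)$ is at most $C_*/d$. Let $\Pi$ be the orthogonal projection onto the span of $\widehat v_1,\dots,\widehat v_d$. Since $\|(I-\Pi)\mathbf F\|=s_{d+1}(\mathbf F)$, Weyl's inequality gives

$$\|(I-\Pi)\mathbf B\|\le C_*/d+C\sqrt{c_1}=:\omega.$$

For a unit vector $v$ with $\Pi v=0$, let $\psi(z)=\langle b(z)-\overline b,v\rangle_{HS}$. Then $N^{-1}\sum_{i\in I_2}\psi(Z_i)^2\le\omega^2$ and $|\psi''|\le C_*$.

Suppose that $|\psi'|>c_*/2$ at some point. Then $|\psi'|\ge c_*/4$ on an interval of length $l=c_*/(4C_*)$, so that $|\psi|\ge c_*l/16$ on one of its two outer quarters. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-2e^{-cn}$ every subinterval of $[0,1]$ of length $l/4$ contains a fraction at least $l/(8\kappa)$ of these $Z_i$. It follows that

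$$\omega^2\ge(c_*l/16)^2\,l/(8\kappa).$$

We choose $d$ large and $c_1$ small enough for this inequality to fail. Then $\|(I-\Pi)b'(z)\|_{HS}\le c_*/2$ for every $z$.

By (14), the map $g(z)=(\langle b(z),\widehat v_k\rangle_{HS})_{k\le d}$ therefore satisfies (6), with constants $c_*/2$ and $C_*$. Finally $S(X)-g(Z)=p^{-\gamma/2}(\langle E,\widehat v_k\rangle_{HS})_{k\le d}$, and (15) gives (7). ∎

### Upper bounds in Theorems 2.2 and 2.3

All fitted coefficients have norm at most $n$. Events of probability $O(n^{-3})$ for the learning sample thus contribute $O(n^{-1})$ to the risks, and may be discarded. Fix the first two subsamples so that (6) and (7) hold.

We use only the following properties: $S$ is a function of $(X,Z)$, the map $g$ satisfies (6), and $\zeta=S-g(Z)$ and $h$ satisfy

$$\mathbb P(|\zeta|>th\mid Z=z)\le Ce^{-ct},\qquad n^{-\nu/(3\nu+2)}\le h\to0. \tag{16}$$

The same proof, with $S=Z$ and $h=n^{-\nu/(3\nu+2)}$, therefore gives the upper bound for $\mathcal R_n^{\rm obs}$.

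*The kept cubes.* For each cube $V$, let $z_V$ minimize $\operatorname{dist}(g(z),V)$, and let $D_V$ be the minimum. By (6),

$$c|z-z_V|\le2\operatorname{dist}(g(z),V)+\sqrt d\,h. \tag{17}$$

With (16), this yields

$$\mathbb P(S\in V\mid Z=z)\le Ce^{-c(D_V+|z-z_V|)/h}. \tag{18}$$

Put $\pi_V=\mathbb P(S\in V)$. For each $z$, the event $\{|Z-z|\le h,\ |\zeta|\le Ch\}$ has probability at least $h/(2\kappa)$. On it, $S$ lies in a ball around $g(z)$ that meets a bounded number of cubes. We can thus choose $c_2$ so that every $g(z)$ is within $Ch$ of a cube with $\pi_V\ge2c_2h$.

Let $\mathcal V=\{V:\pi_V\ge c_2h/8\}$. Then $|\mathcal V|\le C/h$, and integrating (18) shows that $D_V\le Ch$ on $\mathcal V$. By Chernoff's bound, all cubes with $\pi_V\ge2c_2h$ are kept, except with probability $Ch^{-1}e^{-cnh}$. For $V\notin\mathcal V$ and $k=\lceil c_2Nh\rceil$,

$$\mathbb P(N_V\ge k)\le(eN\pi_V/k)^k\le eN\pi_V(e/8)^{k-1},$$

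and these probabilities sum to $O(n^{-3})$. We may therefore assume that all kept cubes belong to $\mathcal V$, and that every $g(z)$ is within $Ch$ of a kept cube.

*The design within a cube.* Let $U=(1,X)$ and $\beta_z=(a(z),\alpha_z)$. Let $\Sigma=\operatorname{diag}(1,\Gamma)$ and $\|v\|_\Sigma^2=\langle\Sigma v,v\rangle$. By (H.2), given $Z=z$, the variable $\langle U,v\rangle$ is Gaussian with second moment between $c\|v\|_\Sigma^2$ and $C\|v\|_\Sigma^2$. Hence, for $\|v\|_\Sigma=1$,

$$\mathbb E(|\langle U,v\rangle|^k\mid Z=z)\le(C\sqrt k)^k,\qquad\mathbb P(|\langle U,v\rangle|\le\delta\mid Z=z)\le C\delta. \tag{19}$$

Let $\mathbb E_V$ denote expectation given $S\in V$, where $V\in\mathcal V$. By (18) and the Cauchy–Schwarz inequality, every $F=F(X,Z)\ge0$ satisfies

$$\mathbb E_VF\le\frac Ch\int_0^1e^{-c|z-z_V|/h}\,\mathbb E(F^2\mid Z=z)^{1/2}\,dz. \tag{20}$$

Thus (19) also holds given $S\in V$, with $C\sqrt\delta$ in place of $C\delta$. Consequently $\Sigma_V=\mathbb E_V(U\otimes U)$ lies between $c\Sigma$ and $C\Sigma$, and the moment condition of (F1) holds given $S\in V$. Moreover, by (H.3) and (20), the variable $\rho=\langle\beta_Z-\beta_{z_V},U\rangle$ satisfies $\mathbb E_V\rho^2\le Ch^2$.

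*The fit within a cube.* Condition on $I_V$, with $N_V\ge c_2Nh$. The corresponding observations are independent, with the law given $S\in V$. Let $\widehat A=N_V^{-1}\sum_{I_V}U_i\otimes U_i+\ell$. By (13) and (16),

$$N_V^{-1}\operatorname{tr}\Sigma_V(\Sigma_V+\ell)^{-1}\le C\frac{h^{-2/\nu}}{nh}\le Ch^2. \tag{21}$$

So (F1) gives $\widehat A\ge(\Sigma_V+\ell)/2$, except with probability $3e^{-cnh}$. Before truncation, the solution of (5) satisfies

$$\widehat A^{1/2}(\widehat\beta_V-\beta_{z_V})=\widehat A^{-1/2}\Big(\frac1{N_V}\sum_{I_V}U_i\varepsilon_i+\frac1{N_V}\sum_{I_V}U_i\rho_i-\ell\beta_{z_V}\Big).$$

On the above event, the first term has mean square at most $Ch^2$, by (H.4) and (21). The squared norms of the other two are at most $N_V^{-1}\sum\rho_i^2$ and $\ell\kappa^2$. This bounds the mean of $\|\widehat\beta_V-\beta_{z_V}\|_{\Sigma+\ell}^2$ on that event by $Ch^2$. Truncation can only decrease this quantity, since $\ell(n-\kappa)^2\ge\|\beta_{z_V}\|_{\Sigma+\ell}^2$ for large $n$. Therefore

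$$\mathbb E\big[\mathbf 1\{V\text{ kept}\}\,\|\widehat\beta_V-\beta_{z_V}\|_\Sigma^2\big]\le Ch^2,\qquad V\in\mathcal V. \tag{22}$$

*Proof of (8).* For a new observation, $\operatorname{dist}(S,V(X))\le|\zeta|+Ch$. By (17), $|Z-z_{V(X)}|\le C(|\zeta|+h)$. Given the learning sample, it follows that

$$\mathbb P(V(X)=V\mid Z=z)\le Ce^{-c|z-z_V|/h}.$$

By the Cauchy–Schwarz inequality, (19) and (H.3), the conditional prediction error is at most

$$C\sum_{V\text{ kept}}\int_0^1e^{-c|z-z_V|/h}\|\widehat\beta_V-\beta_z\|_\Sigma^2\,dz\le Ch\sum_{V\text{ kept}}\big(\|\widehat\beta_V-\beta_{z_V}\|_\Sigma^2+h^2\big).$$

Its expectation is at most $Ch^2$, by (22) and $|\mathcal V|\le C/h$.

*Proof of (11).* Given $S\in V\in\mathcal V$, the variable $(Z-z_V)/h$ has density at most $Ce^{-c|t|}$, by (18). Bernstein's inequality and (10) then give

$$\mathbb P\big(V\text{ kept},\ |\overline W_V-z_V|>Ch\big)\le Ce^{-cnh^3}.$$

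As $nh^3\ge n^{2/(3\nu+2)}$, we may assume that $|\overline W_V-z_V|\le Ch$ for all kept cubes.

Fix $z$. By (17), some kept cube has $|z_V-z|\le Ch$. The selected cube then has the same property, with a larger constant. Every cube of $\mathcal V$ with this property lies within $Ch$ of $g(z)$, because $D_V\le Ch$. The selected cube thus belongs to a nonrandom set of bounded cardinality. Summing (22) over this set, and using (H.2) and (H.3), proves (11). ∎

### Lower bound when the covariate is observed

Use the design (12) with fixed $O_k$, with $a=0$ and an independent $N(0,1)$ noise. Let $K=\lceil n^{\nu/(3\nu+2)}\rceil$, and let $J$ be the largest power of two with $J^\nu\le K^2$. Let $\psi_i(z)$ be the distance from $z$ to the complement of $((i-1)/K,i/K)$. For signs $\omega_{ij}$ and a small constant $\delta$, put

$$\alpha_z=\delta J^{(\nu-1)/2}\sum_{i=1}^K\sum_{J\le j<2J}\omega_{ij}\psi_i(z)e_j.$$

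Then $\|\alpha_z\|\le\delta$ and $\|\Lambda^{1/2}(\alpha_z-\alpha_{z'})\|\le\delta|z-z'|$, so that (H.3) holds.

The squared prediction distance between two such models is of the order of $\delta^2/(JK^3)$ times their Hamming distance. Since $JK^3\ge n/2$, changing one sign gives a Kullback divergence at most $C\delta^2$ between the samples. For small $\delta$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of the signs makes on average at least $cKJ$ errors. Selecting the model nearest to a given predictor, we obtain $\mathcal R_n^{\rm obs}\ge cK^{-2}$.

In this family, $\int_0^1\|\widehat\alpha_z-\alpha_z\|_z^2dz$ is the prediction error of $\langle\widehat\alpha_Z,X\rangle$. This also proves the last assertion of Theorem 2.3.

### Lower bound when the new covariate is hidden

We have $\mathcal R_n^{\rm obs}\le\mathcal R_n^{\rm learn}\le\mathcal R_n^{\rm lat}$, and for $\gamma=1$ the second term of (3) is negligible. It remains to show that $\mathcal R_n^{\rm learn}\ge cn^{-\gamma/(2-\gamma)}$ for $\gamma<1$.

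In (12), $1+z$ is the time of an Ornstein–Uhlenbeck flow. This property survives mixing over the unknown $O_k$. It lets us bound the Fisher information about $z$ by a relative entropy.

Write $\mathsf N$ for the standard Gaussian law in any finite dimension, and $\mathrm{Ent}(Q)$ for the Kullback divergence of $Q$ from $\mathsf N$.

**Lemma 2** *Let $Q$ be a mixture of laws $N(0,B)$ with $\frac12I\le B\le\frac32I$. Let $Q_t$ be the same mixture of the laws $N(0,I+e^{-2t}(B-I))$. The Fisher information $\mathcal J(t)$ for the parameter $t$ satisfies*

$$\int_1^2\mathcal J(t)\,dt\le\mathrm{Ent}(Q).$$

*Proof.* Let $\phi=\log(dQ_t/d\mathsf N)$ and $\mathcal I(t)=\int|\nabla\phi|^2dQ_t$. The derivatives of $\phi$ grow polynomially and $Q_t$ has Gaussian tails, which justifies the differentiations and integrations by parts below. The de Bruijn and Bakry–Émery identities (Bakry *et al.*, 2014, chapter 5) state that

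$$\frac d{dt}\mathrm{Ent}(Q_t)=-\mathcal I(t),\qquad\mathcal I'(t)=-2\int\big(\|\nabla^2\phi\|_{HS}^2+|\nabla\phi|^2\big)dQ_t.$$

Let $\Psi=|x|^2/2-\phi$, so that $Q_t$ has density proportional to $e^{-\Psi}$. The Ornstein–Uhlenbeck equation reads $\partial_t\phi=\Delta\phi-\langle\nabla\Psi,\nabla\phi\rangle$. The integrated Bochner formula gives

$$\mathcal J(t)=\int(\partial_t\phi)^2dQ_t=\int\big(\|\nabla^2\phi\|_{HS}^2+\langle\nabla^2\Psi\,\nabla\phi,\nabla\phi\rangle\big)dQ_t.$$

The function $e^{|x|^2-\Psi}$ is a mixture of log-convex functions, hence log-convex. Thus $\nabla^2\Psi\le2I$, and $\mathcal J\le-\mathcal I'$. Since $\mathcal I$ is nonincreasing,

$$\int_1^2\mathcal J\le\mathcal I(1)\le\int_0^1\mathcal I\le\mathrm{Ent}(Q).\qquad∎$$

The next lemma combines the usual second moment method for mixtures with classical invariant theory.

**Lemma 3** *Let $O$ be Haar distributed on the orthogonal group of order $q$, let $A=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}$, and let $0<\theta\le1/2$. Given $O$, let $\xi_0^*,\xi_1^*,\dots$ be independent $N(0,I+\theta A)$ vectors. Put $\tau_i=\mathbb E\,\mathrm{Ent}\big(\mathcal L(\xi_0^*\mid\xi_1^*,\dots,\xi_i^*)\big)$. Then*

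$$\tau_n\le\min(q\theta^2,\,4n\theta^4).$$

*Proof.* By convexity of the entropy, $\tau_i$ is nondecreasing, and is at most

$$\mathrm{Ent}(N(0,I+\theta A))=-\tfrac q2\log(1-\theta^2)\le q\theta^2.$$

Let $f_A$ be the density of $N(0,I+\theta A)$ with respect to $\mathsf N$, and let $A'$ be an independent copy of $A$. The chain rule and Jensen's inequality give

$$n\tau_n\le\sum_{i<2n}\tau_i=\mathrm{Ent}\big(\mathcal L(\xi_1^*,\dots,\xi_{2n}^*)\big)\le\log\mathbb E\Big(\int f_Af_{A'}\,d\mathsf N\Big)^{2n}.$$

The Gaussian integral equals $\det(I-\theta^2AA')^{-1/2}=\det(I-\theta^2OO'^\top)^{-1}$, and $OO'^\top$ is Haar distributed. By Molien's formula,

$$\mathbb E\det(I-tO)^{-2n}=\sum_{j\ge0}m_jt^j,\qquad0\le t<1,$$

where $m_j$ is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $j$ in $2n$ vectors of $\mathbb R^q$. By the first fundamental theorem of invariant theory (Weyl, 1939), these invariants are polynomials in the $n(2n+1)$ inner products of the vectors. The series is therefore at most $(1-t^2)^{-n(2n+1)}$. With $t=\theta^2$, we get $\tau_n\le-(2n+1)\log(1-\theta^4)\le4n\theta^4$. ∎

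Take the design (12) with independent Haar matrices $O_k$. Let $a=0$ and $\alpha_z=ze_1$, with an independent $N(0,1)$ noise. Every such law belongs to $\mathcal P$, and $m(X,Z)=Z\langle X,e_1\rangle$.

Let $\xi^{(K)}$ and $\xi_i^{(K)}$ be the coordinates of $X$ and $X_i$ in $H_1,\dots,H_K$, standardized by $\Lambda^{-1/2}$, and let $\mathcal D_K=(Z_i,\xi_i^{(K)})_{i\le n}$. The first coordinates of the curves and the noises are independent of $Z$ and of all these variables. By martingale convergence, the Bayes risk is therefore

$$\lim_{K\to\infty}\mathbb E\operatorname{Var}\big(Z\mid\xi^{(K)},\mathcal D_K\big), \tag{23}$$

and it is a lower bound for $\mathcal R_n^{\rm learn}$.

Fix $K$. Given $\mathcal D_K$, the $O_k$ are still independent. Let $Q^k$ be the posterior mixture of $N(0,I+\theta_kA_k)$, and let $Q=\bigotimes_{k\le K}Q^k$. The law of $\xi^{(K)}$ given $\mathcal D_K$ and $Z=z$ is exactly $Q_{1+z}$.

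In the notation of Lemma 3, the $k$th block of $\xi_i^{(K)}$ can be generated as

$$\sqrt{u_i}\,\xi_i^*+\sqrt{1-u_i}\,\xi_i',\qquad u_i=e^{-2(1+Z_i)},$$

with independent standard Gaussian vectors $\xi_i'$. Thus $Q^k$ is a conditional average of $\mathcal L(\xi_0^*\mid\xi_1^*,\dots,\xi_n^*)$. Convexity and Lemma 3 give

$$\mathbb E\,\mathrm{Ent}(Q)\le\sum_{k\ge1}\min\big(2^{k\gamma},\,n2^{-2k(1-\gamma)}\big)\le Cn^{\gamma/(2-\gamma)}, \tag{24}$$

where the sum is split at $2^k=n^{1/(2-\gamma)}$ and we use $0<\gamma<1$.

Finally, let $w(z)=2\sin^2(\pi z)$, for which $w\le2$ and $\int_0^1w'^2/w=4\pi^2$. Conditionally on $\mathcal D_K$, the van Trees inequality (Gill and Levit, 1995) and Lemma 2 show that every estimator $\widetilde Z$ based on $\xi^{(K)}$ satisfies

$$\int_0^1\mathbb E_z(\widetilde Z-z)^2w(z)\,dz\ge\Big(\int_0^1\mathcal J(1+z)w(z)\,dz+4\pi^2\Big)^{-1}\ge\frac1{2\,\mathrm{Ent}(Q)+4\pi^2}.$$

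The density of $Z$ is at least $w/2$. By Jensen's inequality and (24), each term of (23) is at least $cn^{-\gamma/(2-\gamma)}$, uniformly in $K$. This completes the proof of (9). Comparing the two exponents in (3) gives the threshold $4\nu/(5\nu+2)$. ∎
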